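# The Price of Late Fusion: A Sharp Threshold for Multiway Matching from Pairwise Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many views are needed to associate $k$ objects when each pair of views is first reduced to a matching. Throughout, $k\to\infty$, every view contains every object, and noise is independent across pairs of views. Our main result is a sharp information-theoretic threshold. It holds for all label-symmetric matching errors with recall $p=k^{\gamma-1+o(1)}$, $0<\gamma<1$, that satisfy an entropy condition. With $c/p$ views, the best possible $\mathrm F_1$ score vanishes below a critical $c$ and stays positive above it. The critical point is where a random graph of mean degree $c$ acquires a subgraph of density above $1/\gamma$. For each $c$ we also find the exact limiting score, for all but countably many $\gamma$. We prove that the Hungarian algorithm satisfies the hypotheses on independent unit-variance Gaussian affinities with signal $\sqrt{2r\ln k}$, $0<r<1$. In that model late fusion needs $k^{(1-\sqrt r)^2+o(1)}$ views, and no other pairwise summary of $k^{1+o(1)}$ bits improves the exponent. Fusing the affinities directly is exact with a constant number of views.

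**Index Terms:** Sensor fusion; permutation synchronization; planted matching.

## I. Introduction

Multiway data association decides which observations, collected in many views, belong to the same object. The common pipeline has two stages. Each pair of views is matched separately, usually by the Hungarian algorithm, and the matchings are then synchronized to make them cycle consistent [2], [3]. The second stage relies on redundancy among views to repair the mistakes of the first.

Lusk, Fathian and How [1] call this *late fusion*. They argue that it discards information that *early fusion* of the affinities would retain, and they support the argument with experiments on their MIXER algorithm. A comparison of algorithms cannot show whether the loss is inherent, since a better synchronizer or a better pairwise matcher might close the gap.

We settle this question for independent Gaussian affinities and quantify the loss. The main obstacle is that the output of the Hungarian algorithm has no convenient likelihood, and all its rows are dependent. We show that the limits of synchronization can be computed from one entropy bound on that output. We then prove the bound for every label-symmetric matcher that nearly maximizes total affinity. Our contributions are:

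- A sharp threshold for synchronization under independent, label-symmetric errors satisfying the entropy condition, with the optimal $\mathrm F_1$ score outside a countable set of exponents (Theorem 1).
- A proof that this law governs Hungarian matchings of Gaussian affinities (Theorem 2).
- The optimal exponent in the tradeoff between views and bits retained per pair, over all pairwise summaries of Gaussian affinities (Theorem 3). It separates early from late fusion by a polynomial factor.

### A. Related Work

**Pairwise association.** Recovery thresholds for one planted matching are established in [6], [7]. We work where two views reveal only a vanishing fraction of the correct pairs.

**Multiway association.** Guarantees for synchronization usually postulate a noise law, such as additive perturbation [2], [4] or replacement of entire maps by random ones [3]. Chen, Suh and Goldsmith [5] bound exact recovery for general pairwise channels in terms of channel divergences. We derive the needed property of the noise from the matcher, and we obtain the sharp constant for partial recovery.

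The closest work on raw data is by Wee, Yang, Fan and Mao [8], who show in a geometric model that three views can succeed where two fail. Wang and Hu [9] study multi-view thresholds and particular decoders, including ones that enumerate pairwise candidates. Our early fusion bound is an elementary result of this known type, included for comparison. The new results concern what *any* decoder can do after pairwise processing.

**Techniques.** We use the limit theory of dense subgraphs due to Anantharam and Salez [10]. Ding and Du [11] and Du [12] showed that it governs a different problem, the alignment of two correlated random graphs. Our cut-counting step follows Łuczak and McDiarmid [13]. Exposing a matching row by row comes from the entropy proof of Bregman's theorem [14]. The bound for summaries draws on arguments for communication-limited estimation [15], [16].

## II. Problem Formulation

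There are $n\ge2$ views $V_1,\dots,V_n$, each holding one observation of each of $k$ objects. Put $N=\binom n2$. Limits are taken as $k\to\infty$, and "whp" means with probability tending to one. Entropies are in nats.

**Ground-truth association.** The labeling $\pi=(\pi_1,\dots,\pi_n)$ consists of independent uniform bijections $\pi_i:V_i\to[k]$. The true matching from $V_i$ to $V_j$ is $\pi_{ij}=\pi_j^{-1}\pi_i$. Let $T$ be the set of $kN$ pairs of observations with equal labels.

**Constraints and accuracy.** As in [1], an estimate must be cycle consistent and distinct. It is thus a partition of the observations in which each block meets each view at most once. If $\hat T$ is its set of co-clustered pairs, its precision is $|T\cap\hat T|/|\hat T|$, its recall is $|T\cap\hat T|/|T|$, and
$$\mathrm F_1=\frac{2|T\cap\hat T|}{|T|+|\hat T|}.$$
Estimators know the model and have unlimited computing power unless stated otherwise.

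**Late fusion.** The input is a family $M=(M_{ij})_{i<j}$ of bijections $V_i\to V_j$. The errors $\sigma_{ij}=\pi_jM_{ij}\pi_i^{-1}$ are independent copies of a random permutation $\sigma$, and are independent of $\pi$. Let $\theta=\mathbb E\,\mathrm{fix}(\sigma)$ be its mean number of fixed points. Then $p=\theta/k$ is the pairwise recall.

For $0<\gamma<1$, call the errors **$\gamma$-regular** if the law of $\sigma$ is invariant under conjugation and
$$\theta=k^{\gamma+o(1)},\qquad \ln k!-H(\sigma)\le(\gamma+o(1))\,\theta\ln k. \tag{1}$$
Invariance says that the names of the objects play no role. The fixed points alone force an entropy deficit of $(\gamma-o(1))\theta\ln k$, so (1) says that the wrong matches carry no further information to leading order.

**Remark 1 (A sufficient condition).** Let $\mathrm{cyc}(\sigma)$ count cycles of length at least two. If $\sigma$ has $m_j$ cycles of length $j$, its conjugacy class has size
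$$\frac{k!}{\prod_j j^{m_j}m_j!}\ge\frac{k!}{\mathrm{fix}(\sigma)!\,k^{\mathrm{cyc}(\sigma)}}.$$
An invariant law is uniform on each class. The entropy bound in (1) therefore follows from
$$\mathbb E\ln(\mathrm{fix}(\sigma)!)\le(\gamma+o(1))\theta\ln k,\qquad \mathbb E\,\mathrm{cyc}(\sigma)=o(\theta). \tag{2}$$

**Gaussian affinities.** For $i<j$, $a\in V_i$ and $b\in V_j$, let
$$X_{ij}(a,b)=\mu\,\mathbf 1\{b=\pi_{ij}(a)\}+Z_{ij}(a,b),\qquad \mu=\sqrt{2r\ln k}. \tag{3}$$
The $Z_{ij}(a,b)$ are independent standard normals, and $0<r<1$ is fixed. A common increasing affine map turns these scores into an affinity matrix $S$ with entries in $[0,1]$. With universe size $k$, the program of [1], which minimizes $\|UU^\top-S\|_F^2$ over feasible association matrices $U$, then maximizes the total score of co-clustered pairs. Its optimum is the maximum-likelihood estimate.

## III. Sharp Threshold and Optimal Estimator

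For a graph $G$, let $e_G(W)$ count the edges inside a vertex set $W$, and define
$$\Phi_G(x)=\max_W\big(e_G(W)-x|W|\big).$$
We use the following consequence of [10, Thm. 1]. If $G\sim G(n,p)$, $n\to\infty$ and $np\to c$, then for each $x>0$, $\Phi_G(x)/n$ converges in probability to a constant $\psi_c(x)$. Indeed, that theorem gives convergence of the empirical law of the balanced vertex loads, and $\Phi_G(x)=|E(G)|-\sum_v\min(\mathrm{load}(v),x)$.

The function $\psi_c$ is convex and decreases to zero. With $t=1/\gamma$, put
$$u_-=-\psi_c'(t+),\qquad u_+=-\psi_c'(t-),\qquad c_*(\gamma)=\inf\{c:\psi_c(t)>0\}.$$
Here $0\le u_-\le u_+\le1$ and $1\le c_*(\gamma)\le2/\gamma$. For each $c$, convexity gives $u_-=u_+$ for all but countably many $\gamma$.

**Theorem 1.** *Fix $0<\gamma<1$ and $c>0$. Suppose that the errors are $\gamma$-regular and $np\to c$. The largest expected score $\mathrm F_1^*$ of any estimator based on $M$ satisfies*
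$$\frac{2u_-^2}{1+u_+^2}\le\liminf\mathrm F_1^*\le\limsup\mathrm F_1^*\le\frac{2u_+^2}{1+u_+^2}. \tag{4}$$

*(a) If $c<c_*(\gamma)$, then $\mathrm F_1^*\to0$. If $c>c_*(\gamma)$, then $\liminf\mathrm F_1^*>0$.*

*(b) If $u_-=u_+=u>0$, then $\mathrm F_1^*\to2u^2/(1+u^2)$. Algorithm 1 attains this value, with precision tending to $1$ and recall tending to $u^2$ in probability.*

*Proof.* See Appendix A. ∎

**Algorithm 1 (Agreement of two samples).**

1. Draw labelings $\pi'$ and $\pi''$ independently from the law of $\pi$ given $M$.
2. Fuse two observations exactly when both labelings fuse them.

To see why dense subgraphs appear, join two views whenever they match a given object correctly. This produces a copy of $G(n,p)$. Locating the object in one view costs $\ln k$ nats, and each correct match supplies $\gamma\ln k$. A set of views pays for itself only if it spans more than $1/\gamma$ edges per view.

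**Remark 2 (The transition is a jump).** Since $t>1$, a first-moment bound gives $\delta>0$, uniform over bounded $c$, such that whp no set $W$ of at most $\delta n$ vertices spans more than $t|W|$ edges. Hence $u_-\ge\delta$ as soon as $c>c_*$. For $\gamma=1/2$, the critical value is the 2-orientability threshold $c_*\approx3.588$ [17].

**Computational complexity.** Theorem 1 is information-theoretic. We do not know an efficient implementation of Algorithm 1.

## IV. Early Versus Late Fusion

A *matcher* maps a score matrix to a bijection. It is *equivariant* if permuting rows and columns permutes its output accordingly. It is *near-optimal* if, under (3), its total score is at least $(1-o(1))k\sqrt{2\ln k}$ whp. The Hungarian algorithm has both properties: its output is almost surely unique, and row-by-row greedy matching of the noise alone already reaches this score.

**Theorem 2.** *In model (3), every equivariant near-optimal matcher has $\gamma$-regular errors with $\gamma=1-(1-\sqrt r)^2$. In particular, Theorem 1 applies to Hungarian matchings, whose critical number of views is*
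$$c_*(\gamma)/p=k^{(1-\sqrt r)^2+o(1)}.$$

*Proof.* See Appendix B. ∎

A first stage could also report confidences, candidate lists or a learned encoding. A *$B$-bit summary* of the pair $i,j$ is any function of $X_{ij}$, possibly randomized, with at most $2^B$ values.

**Theorem 3.** *In model (3), fix $0\le\beta<1-r$ and $\varepsilon>0$, and put $\alpha=(\sqrt{1-\beta}-\sqrt r)^2$.*

*(a) If $n\le k^{\alpha-\varepsilon}$, every estimator based on summaries of $k^{1+\beta+o(1)}$ bits per pair has $\mathbb E\,\mathrm F_1\to0$.*

*(b) If $n=\lceil k^{\alpha+\varepsilon}\rceil$, there are summaries of this size from which $T$ is recovered exactly whp.*

*(c) Given the full scores, the optimum of the program of [1] with universe size $k$ recovers $T$ whp for every fixed $n>4/r$. For fixed $n>1+8/r$, exact recovery whp is possible with $O(k^n)$ arithmetic operations.*

*Proof.* See Appendix C. ∎

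**Table I.** Views required for nonvanishing accuracy in model (3).

| Retained for each pair | Views required |
|---|---|
| Hungarian matching | $(c_*(\gamma)+o(1))/p=k^{(1-\sqrt r)^2+o(1)}$ |
| Best summary of $k^{1+\beta+o(1)}$ bits, $0\le\beta<1-r$ | $k^{(\sqrt{1-\beta}-\sqrt r)^2+o(1)}$ |
| All affinities | $O(1/r)$ |

The case $\beta=0$ includes partial matchings and ten-nearest-neighbor lists with confidences of $O(\log k)$ bits. In this model, the polynomial advantage of early fusion therefore comes from keeping many weak candidates.

**Remark 3 (Constant signal).** If $\mu>0$ is constant, the gap is exponential. Such scores can be simulated from (3), for any $r>0$, by scaling and adding noise. So summaries of $k^{1+o(1)}$ bits need $k^{1-o(1)}$ views. By Lemma 8 in Appendix C, the full scores give exact recovery with $\lceil9\mu^{-2}\ln k\rceil$ views.

## V. Conclusion

For independent Gaussian affinities and complete views, the advantage of early fusion proposed in [1] is inherent. Hungarian matchings become useful only at a sharp threshold of polynomially many views, and no equally short pairwise summary has a better exponent. Our results are asymptotic. They do not cover partial views or the dependent scores produced by shared features, and they give no guarantee for the MIXER iteration itself. Whether an efficient synchronizer can reach the threshold of Theorem 1 remains open.

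## Appendix A. Threshold Analysis

We bound $H(\pi\mid M)$ from below, and then from above in terms of what a posterior sample shares with the truth. Comparing the bounds determines the shared part.

Let $C$ be the set of edges of $M$ that are correct under $\pi$. For an object $o$, let $G_o$ be the graph on $[n]$ with edge $ij$ when $\sigma_{ij}(o)=o$. Identify its vertices with the observations of $o$. By invariance, $G_o\sim G(n,p)$. Unless we range over objects, $o$ is uniformly random and $G=G_o$.

Put $\Lambda=k\ln k$ and $\bar e=Np$. Then $n=k^{1-\gamma+o(1)}$ and $\mathbb E|C|=N\theta=k\bar e=O(nk)$. Terms of order $nk$ or $N\ln k$ are $o(n\Lambda)$. Condition (1) gives
$$H(M\mid\pi)\ge N\ln k!-\gamma\Lambda\bar e-o(n\Lambda). \tag{5}$$

We use two counting facts. At most $\binom ky(k-y)!=k!/y!$ bijections share exactly $y$ edges with a given partial matching. Also, $e^\theta\ge\theta^y/y!$ gives
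$$\ln y!\ge y\ln\theta-\theta. \tag{6}$$

Finally, the maximum number of vertex-disjoint cycles in $G$ has expectation $o(n)$. For fixed $J$, at most $n/J$ of them are longer than $J$, and the expected number of cycles of length at most $J$ is bounded.

**Lemma 1.** $H(\pi\mid M)\ge\Lambda\big(n-\gamma\bar e+\gamma\,\mathbb E\Phi_G(t)\big)-o(n\Lambda)$.

*Proof.* For each object choose $W_o$ attaining $\Phi_{G_o}(t)$. Let $Y$ list the observations in these sets together with their labels. Then $H(Y)\le nk\ln2+\Lambda\,\mathbb E|W_o|$.

For each pair of views, $Y$ determines a partial matching. If $M_{ij}$ shares $y_{ij}$ edges with it, then $\sum_{i<j}y_{ij}=\sum_oe_{G_o}(W_o)$. Describe $y_{ij}$ first and $M_{ij}$ second. By (6),
$$H(M\mid Y)\le\sum_{i<j}\Big(\ln(k+1)+\mathbb E\ln\frac{k!}{y_{ij}!}\Big)\le N\ln k!-\gamma\Lambda\,\mathbb Ee_G(W_o)+o(n\Lambda).$$
Hence $H(M)\le N\ln k!-\gamma\Lambda\,\mathbb E\Phi_G(t)+o(n\Lambda)$. Now use (5) and $H(\pi)=n\ln k!$ in the identity $H(\pi\mid M)=H(\pi)+H(M\mid\pi)-H(M)$. ∎

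Let $\pi'$ be a posterior sample, independent of $\pi$ given $M$. Then $(\pi',M)$ has the same law as $(\pi,M)$. Define $C'$ and $T'$ from $\pi'$ in the same way as $C$ and $T$. Let $F$ be the spanning subgraph of $G$ whose edges lie in $C\cap C'$. The labeling $\pi'$ is constant on each component of $F$.

Let $U$ be the union of the components of $F$ that contain a cycle. Put $m_0=\lceil\ln k\rceil$. Call a label *heavy* for $o$ if $\pi'$ assigns it to at least $n/m_0$ observations of $o$.

**Lemma 2.** *Each of the following nonnegative quantities has expectation $o(n)$:*

- *$d_1=\Phi_G(t)-(e_G(U)-t|U|)$;*
- *the number $d_2$ of edges of $G[U]$ missing from $F$;*
- *the number $d_3$ of vertices in tree components of $F$ with at least two vertices;*
- *the number $d_4$ of isolated vertices of $F$ with a heavy label.*

*Proof.* We have $H(\pi\mid M)=H(\pi'\mid\pi,M)$, and $C$ is a function of $(\pi,M)$. Expanding $H(\pi',M\mid\pi)$ in two ways gives
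$$H(\pi\mid M)=H(\pi'\mid\pi,C)+\big[H(C\mid\pi)+H(M\mid\pi,C,\pi')\big]-H(M\mid\pi). \tag{7}$$

Suppose that $M_{ij}$ has $f$ edges in $C$ and $y$ edges in $C'\setminus C$. Given $\pi$ and $f$, there are $\binom kf$ choices for the former. Given those edges, $\pi'$ and $y$, there are at most $(k-f)!/y!$ completions. The product of these counts is $k!/(f!\,y!)$. Also $\mathbb E|C'\setminus C|=k(\bar e-\mathbb E|F|)$, where $|F|$ counts edges. By (6), the bracket in (7) is at most
$$N\ln k!-\gamma\Lambda(2\bar e-\mathbb E|F|)+o(n\Lambda).$$

To describe $\pi'$ given $(\pi,C)$, first specify the subset $C\cap C'$ of $C$. Next list the at most $m_0$ heavy labels of each object, and say which of them, if any, each observation receives. The cost so far is
$$O\big(nk+km_0\ln k+nk\ln(m_0+1)\big)=o(n\Lambda).$$
Finally, give one label for each remaining component. Thus
$$H(\pi'\mid\pi,C)\le\Lambda\,\mathbb E[\mathrm{comp}(F)-d_4]+o(n\Lambda).$$
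Substitute these bounds and (5) into (7), and compare with Lemma 1:
$$\mathbb E\big[\mathrm{comp}(F)-n+\gamma|F|-\gamma\Phi_G(t)-d_4\big]\ge-o(n). \tag{8}$$

A component with $v$ vertices and $e$ edges contributes $1-v+\gamma e$ to the first three terms. An isolated vertex contributes zero. A larger tree contributes $-(1-\gamma)(v-1)\le-(1-\gamma)v/2$. If $j$ components contain cycles, the expression inside (8) is therefore at most
$$j-\gamma d_1-\gamma d_2-\tfrac{1-\gamma}2d_3-d_4.$$
Since $\mathbb Ej=o(n)$, the claim follows. ∎

**Lemma 3.** *For every $\eta>0$ there are sets $W^-,W^+\subseteq[n]$, depending only on $G$ and independent randomness, such that whp:*

1. *$|W^-|\ge(u_--\eta)n$ and $|W^+|\le(u_++\eta)n$;*
2. *all but $o(n^2)$ pairs of vertices with equal $\pi'$-labels lie inside $W^+$;*
3. *all but $o(n)$ vertices of $W^-$ have the same $\pi'$-label.*

*Proof.* Fix a small $s>0$. Obtain $G'$ by deleting each edge of $G$ independently with probability $s^2$. Let $W^-$, chosen from $G'$ alone, attain $\Phi_{G'}(t+s)$. Let $W^+$ attain $\Phi_G(t-s)$.

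*Item 1.* Evaluating these sets at neighboring parameters gives
$$s|W^-|\ge\Phi_{G'}(t+s)-\Phi_{G'}(t+2s),\qquad s|W^+|\le\Phi_G(t-2s)-\Phi_G(t-s).$$
Whp at most $cs^2n$ edges are deleted, so $0\le\Phi_G-\Phi_{G'}\le cs^2n$. The corresponding difference quotients of $\psi_c$ tend to $u_-$ and $u_+$ as $s\downarrow0$. Item 1 follows for small $s$, which we now fix.

*Item 2.* Supermodularity of $e_G$ and optimality of $W^+$ give
$$e_G(U)-e_G(U\cap W^+)\le e_G(U\cup W^+)-e_G(W^+)\le(t-s)|U\setminus W^+|.$$
Comparing $U$ with $U\cap W^+$ yields $s|U\setminus W^+|\le d_1$. Hence at most $d_1/s+d_3+d_4$ vertices outside $W^+$ have heavy labels, and this is $o(n)$ whp. Labels that are not heavy account for at most $n^2/m_0$ pairs.

*Item 3.* In the same way,
$$e_G(U\cup W^-)-e_G(U)\ge e_{G'}(W^-)-e_{G'}(U\cap W^-)\ge(t+s)|W^-\setminus U|,$$
so $s|W^-\setminus U|\le d_1$. The sum of squared degrees in $G$ has expectation $O(n)$. By Cauchy–Schwarz, only $o(n)$ edges touch $W^-\setminus U$ whp. Together with the bound on $d_2$, this shows that whp only $o(n)$ edges of $G[W^-]$ join different $\pi'$-labels.

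We claim that for each $\zeta>0$ there is $\lambda>0$ with the following property. Whp, every bipartition of $W^-$ with both sides of size at least $\zeta n$ is crossed by more than $\lambda n$ edges of $G$.

Condition on $G'$. By optimality, each component of $G'[W^-]$ has more edges than vertices, so it contains a cycle. Whp there are thus $o(n)$ components, and $G'$ has at most $cn$ edges. A bipartition is determined by its crossing edges in $G'$ and one bit per component. So at most
$$2^{o(n)}\sum_{j\le\lambda n}\binom{\lceil cn\rceil}j$$
bipartitions have at most $\lambda n$ crossing edges in $G'$. The exponential rate of this count tends to zero with $\lambda$.

Given $G'$, each of its non-edges belongs to $G$ independently with probability at least $s^2p$. For a bipartition with both sides of size at least $\zeta n$, the number of crossing edges in $G$ therefore dominates a binomial variable of mean $(1+o(1))c\zeta^2s^2n$. For small $\lambda$, Chernoff's inequality bounds the probability of at most $\lambda n$ crossings by $\exp(-c\zeta^2s^2n/10)$. A union bound proves the claim.

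If the largest label class missed $3\zeta n$ vertices of $W^-$, the classes could be grouped into two sides of size at least $\zeta n$. This would contradict the claim. Since $\zeta$ is arbitrary, item 3 follows. ∎

**Proof of Theorem 1.** Let $T^\pm$ consist of the true pairs inside the sets $W^\pm$, over all objects. Averaging Lemma 3 over $o$ gives
$$\mathbb E|T^-\setminus T'|=o(|T|),\qquad\mathbb E|(T\cap T')\setminus T^+|=o(|T|). \tag{9}$$
It also gives, whp, $|T^-|\ge(u_-^2-O(\eta))|T|$ and $|T^+|\le(u_+^2+O(\eta))|T|$.

*Achievability.* Algorithm 1 outputs a feasible partition with $\hat T=T'\cap T''$. Apply (9) to both samples and let $\eta\downarrow0$. The recall is at least $u_-^2-o(1)$ whp. The pair $(\pi',\pi'')$ has the law of $(\pi,\pi')$, so (9) also gives $|\hat T|\le(u_+^2+o(1))|T|$ whp. This proves the lower bound in (4) and the precision and recall in (b).

*Converse.* For a pair $e$, put $q_e=\mathbb P(e\in T\mid M)$. By conditional independence, the second part of (9) says that
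$$\mathbb E\sum_{e\in T\setminus T^+}q_e=o(|T|).$$
Fix $\delta>0$. Whp, at most $|T^+|+o(|T|)$ true pairs have $q_e>\delta$. If an estimator outputs $z$ of them, they contribute at most $2z/(|T|+z)$ to its score. Conditioning on $M$ and $\hat T$ shows that pairs with $q_e\le\delta$ contribute at most $2\delta$ in expectation. Letting $\delta,\eta\downarrow0$ proves the upper bound in (4).

*Threshold.* If $c>c_*$, then $\psi_c(t)>0$. Since $\psi_c$ is convex and tends to zero, $u_->0$.

Now let $c<c'<c_*$ and take a small $s>0$. A maximizer $W$ for $\Phi_G(t-s)$ satisfies $e_G(W)-t|W|\ge-sn$. It also satisfies $s|W|\ge\Phi_G(t-s)-\Phi_G(t)$, so $|W|\ge(u_+-o(1))n$ whp. Adding independent edges with probability $(c'-c)/n$ shows that
$$0=\psi_{c'}(t)\ge(c'-c)u_+^2/2-s.$$
Hence $u_+=0$, and (a) follows from (4). ∎

## Appendix B. Analysis of Pairwise Matchers

Consider one pair of views, with rows and columns indexed by $[k]$, score matrix $X$, and uniform true matching $\pi$. Entries on $\pi$ are *planted* and the others are *null*. Put $\tau=\sqrt{2\ln k}$, $L=1+\ln k$, and $\ell(z)=e^{\mu z-\mu^2/2}$. For a fixed $x>\sqrt r$, define
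$$\Theta=\ell(x\tau)=k^{2x\sqrt r-r},\qquad w_{ab}=\min(\ell(X_{ab}),\Theta).$$
Let $\delta\le k^{-(x-\sqrt r)^2}$ be the probability that a planted entry exceeds $x\tau$. Let $m\le\Theta$ be the mean of $w$ on a planted entry. Since $\ell$ is the likelihood ratio, $w$ on a null entry has mean in $[1-\delta,1]$ and second moment at most $m$.

Reveal $\pi(1),\pi(2),\dots$ in order. Before step $a$, let $R_a$ be the set of $s_a=k-a+1$ unused columns, and put
$$P_a(b)=\mathbb P\big(\pi(a)=b\mid X,\pi(<a)\big),\qquad h_a=\sum_{b\in R_a}\Big(\sqrt{P_a(b)}-\sqrt{w_{ab}/s_a}\Big)^2.$$
Write $D$ for relative entropy and $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathsf h^2\le D$. The next lemma says that each row can nearly be treated alone.

**Lemma 4.** $\Delta:=\sum_a\mathbb Eh_a=O\big((k\delta+m+1)L\big)$.

*Proof.* Let $A_a=\sum_{b\in R_a}w_{ab}$ and $Q_a(b)=w_{ab}/A_a$. The posterior probability of $\pi$ is $\prod_a\ell(X_{a\pi(a)})/(k!\,\mathcal L(X))$, where $\mathcal L$ is the density of $X$ relative to pure noise. Since $\mathbb E\ln\mathcal L(X)\ge0$, the chain rule gives
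$$\sum_a\mathbb ED(P_a\|Q_a)\le\sum_a\mathbb E\ln\frac{\ell(X_{a\pi(a)})}{w_{a\pi(a)}}+\sum_a\mathbb E\ln\frac{A_a}{s_a}\le k\mu\delta+mL.$$
The first sum uses that a standard normal, conditioned to exceed a positive level, exceeds it by less than one on average. The second uses Jensen's inequality and $\mathbb EA_a\le s_a-1+m$.

It remains to replace $A_a$ by $s_a$. This has squared Hellinger cost $(1-\sqrt{A_a/s_a})^2$. Let $A_a^0$ be the sum of the $s_a-1$ null terms of $A_a$. Then
$$\mathbb E\Big(1-\sqrt{A_a/s_a}\Big)^2\le2\,\mathbb E\Big(1-\frac{A_a^0}{s_a}\Big)^2+\frac{2m}{s_a}\le\frac{4m}{s_a}+2\Big(\delta+\frac1{s_a}\Big)^2.$$
Apply the triangle inequality and sum over $a$. ∎

Consequently, for every $J\subseteq R_a$, which may depend on $X$ and $\pi(<a)$,
$$\frac12\sum_{b\in J}\frac{w_{ab}}{s_a}-h_a\le P_a(J)\le2\sum_{b\in J}\frac{w_{ab}}{s_a}+2h_a. \tag{10}$$

For the rest of this appendix, take $\gamma=2\sqrt r-r$ and $x=1+\varepsilon$, with $\varepsilon>0$ small in terms of $r$. Splitting a planted entry at $(x+\sqrt r)\tau/2$ gives
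$$m\le\Theta\big(k^{-\sqrt r(x-\sqrt r)}+k^{-(x-\sqrt r)^2/4}\big).$$
Also $1-(x-\sqrt r)^2<\gamma$. So for some $\varepsilon'>0$ and all large $k$,
$$\Theta\le k^{\gamma+2\varepsilon},\qquad\Delta\le k^{\gamma-\varepsilon'}. \tag{11}$$

Let $M=M(X)$ be an equivariant near-optimal matcher, and put $\sigma=\pi^{-1}M$. The law of $\mu I+Z$ is invariant under simultaneous permutation of rows and columns. By equivariance, $\sigma$ is conjugation invariant and independent of $\pi$. Put $f=\mathrm{fix}(\sigma)$.

**Lemma 5.** *$\theta=k^{\gamma+o(1)}$ and $\mathbb E\ln f!\le(\gamma+o(1))\theta\ln k$.*

*Proof.* Applying (10) to $J=\{M(a)\}\cap R_a$ gives $\theta\le2\Theta L+2\Delta$. As $\varepsilon$ is arbitrary, $\theta\le k^{\gamma+o(1)}$.

For the lower bound, note that $\mathbb E\sum_{a,b}(X_{ab}-\tau)_+=O(k)$. Near-optimality then forces $\sum_a(\tau-X_{aM(a)})_+=o(k\tau)$ whp. For fixed $\eta>0$, all but $o(k)$ matched entries thus exceed $(1-\eta)\tau$ whp. By invariance,
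$$\mathbb P(M(a)\notin R_a)=\mathbb P(\sigma(a)<a)\le\frac{a-1}{k-1}.$$
So in expectation at least $k/2-o(k)$ rows have both $M(a)\in R_a$ and $w_{aM(a)}\ge k^{\gamma-2\eta}$. By (10),
$$\theta\ge(1/4-o(1))k^{\gamma-2\eta}-\Delta.$$
Taking $\eta<\varepsilon'/2$ arbitrarily small proves the first claim.

When $\pi(a)=M(a)$, mark this fixed point with probability $\min\{1,2\Theta/(s_aP_a(M(a)))\}$. Let $f_1$ count the marks. Given $X$ and the past, step $a$ produces a mark with probability at most $2\Theta/s_a$. Hence
$$\mathbb Ef_1^2\le K:=2\Theta L+(2\Theta L)^2.$$
By (10), $\mathbb E(f-f_1)\le2\Delta$. For every $y\ge1$,
$$\ln f!\le f_1\ln f_1+(f-f_1)\ln k\le f\ln y+f_1^2/y+(f-f_1)\ln k.$$
Choose $y=K/\theta\le k^{\gamma+4\varepsilon+o(1)}$ and take expectations. Since $\Delta=o(\theta)$, we get $\mathbb E\ln f!\le(\gamma+4\varepsilon+o(1))\theta\ln k$. Let $\varepsilon\downarrow0$. ∎

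**Lemma 6.** $\mathbb E\,\mathrm{cyc}(\sigma)=o(\theta)$.

*Proof.* Before step $a$, the edges of $M$ and the revealed edges of $\pi$ form alternating paths and cycles. Each row $a'\ge a$ is one end of a path whose other end is a column $b_a(a')\in R_a$. Initially $b_1=M$.

If $\pi(a)=b_a(a)$, a cycle of $\sigma$ closes. It has length at least two exactly when $b_a(a)\ne M(a)$. Otherwise $\pi(a)=b_a(a')$ for one $a'>a$, two paths merge, and $b_{a+1}(a')=b_a(a)$. By (10),
$$\mathbb E\,\mathrm{cyc}(\sigma)\le2\Delta+2\,\mathbb E\sum_{a:\,b_a(a)\ne M(a)}\frac{w_{a,b_a(a)}}{s_a}. \tag{12}$$

Call an entry *large* if it exceeds $(1-\varepsilon)\tau$. A null entry is large with probability at most $k^{-1+2\varepsilon}$, and a planted entry with probability at most $k^{\gamma-1+2\varepsilon}$. Put $s_0=k^{(1+\gamma)/2}$ and split the sum in (12) into three parts.

*Entries that are not large* contribute at most $k^{\gamma-2\varepsilon\sqrt r}L$.

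*Large entries with $s_a\le s_0$.* The columns $R_a$ contain one planted and $s_a-1$ null entries of row $a$. A union bound over them limits the expected contribution to
$$\sum_{s\le s_0}\frac\Theta s\big(sk^{-1+2\varepsilon}+k^{\gamma-1+2\varepsilon}\big)=O\big(k^{\gamma-(1-\gamma)/2+4\varepsilon}\big).$$

*Large entries with $s_a>s_0$.* Call a merge at step $a$ *bad* if its new pair of endpoints $(a',b_a(a))$ is a large entry. By Chernoff's inequality, every column has at most $k^{3\varepsilon}$ large entries, except with probability $o(1/k)$. In that case at most $k^{3\varepsilon}$ values of $\pi(a)$ cause a bad merge, and they are determined by $X$ and $\pi(<a)$. By (10), the expected number of bad merges is at most
$$2k^{3\varepsilon}\Theta L+2\Delta+o(1)\le k^{\gamma+6\varepsilon}.$$
Each row in this part of the sum received its final endpoint in a bad merge, and different rows use different merges. The expected contribution is thus at most $k^{\gamma+6\varepsilon}\Theta/s_0\le k^{\gamma-(1-\gamma)/2+8\varepsilon}$.

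For small fixed $\varepsilon$, all three parts and $\Delta$ are polynomially smaller than $\theta$. ∎

**Proof of Theorem 2.** After ordering each view by its true labels, the score matrices are independent copies of $\mu I+Z$, independent of the labeling. Equivariance makes the errors independent, identically distributed and conjugation invariant. Lemmas 5 and 6 give $\theta=k^{\gamma+o(1)}$ and (2). Remark 1 then gives (1). ∎

## Appendix C. Analysis of Arbitrary Summaries

We keep the notation of Lemma 4, now with $x=\sqrt{1-\beta}$. Then $\Theta k^\beta=k^{1-\alpha}$, $\delta\le k^{-\alpha}$, and $\Delta\le k^{1-\alpha+o(1)}$. By conditioning on any randomness used, we may assume that summaries are deterministic.

**Lemma 7.** *For one pair of views, every summary $Y$ of $B\le k^{1+\beta+o(1)}$ bits satisfies $I(\pi;Y)\le k^{1-\alpha+o(1)}$.*

*Proof.* Let $X_a$ be row $a$ and put $I_a=I(X_a;Y\mid\pi)$. The rows are independent given $\pi$, so $\sum_aI_a\le B$. Lemma 4 holds for any fixed row order. Choose one in which $I_a$ is nonincreasing. Chebyshev's sum inequality gives $\sum_aI_a/s_a\le BL/k$.

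Let $\bar P_a$ and $\bar w_{ab}$ be the conditional means of $P_a$ and $w_{ab}$ given $(Y,\pi(<a))$. Let $\mathcal U_a$ be uniform on $R_a$. We use the standard inequality $D(P\|Q)\le(2+\ln\max(P/Q))\,\mathsf h^2(P,Q)$ [18]. With the chain rule, it gives
$$I(\pi;Y)=\sum_a\mathbb ED(\bar P_a\|\mathcal U_a)\le(2+\ln k)\sum_a\mathbb E\,\mathsf h^2(\bar P_a,\mathcal U_a). \tag{13}$$

Let $\nu_{ab}$ be the law of $X_{ab}$ given $(Y,\pi(<a))$. Let $\nu_0$ be the standard normal law, and let $m_1\in[1-\delta,1]$ be the null mean of $w$. Since $0\le w\le\Theta$, the triangle inequality in $L^2$ gives
$$\big(\sqrt{\bar w_{ab}}-\sqrt{m_1}\big)^2\le\Theta\,\mathsf h^2(\nu_{ab},\nu_0)\le\Theta D(\nu_{ab}\|\nu_0).$$
Relative entropy to a product law dominates the sum over its marginals, and its expectation increases under further conditioning. Therefore
$$\mathbb E\sum_{b\in R_a}D(\nu_{ab}\|\nu_0)\le\mathbb ED\big(\mathrm{law}(X_a\mid Y,\pi)\,\|\,\nu_0^{\otimes k}\big)=I_a+\mu^2/2.$$

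Now pass from $\bar P_a(b)$ to $\bar w_{ab}/s_a$, then to $m_1/s_a$, and then to $1/s_a$. Joint convexity of $(\sqrt y-\sqrt z)^2$ bounds the expected cost of the first step by $\mathbb Eh_a$. Thus
$$\mathbb E\,\mathsf h^2(\bar P_a,\mathcal U_a)\le3\Big(\mathbb Eh_a+\frac\Theta{s_a}\big(I_a+\mu^2/2\big)+\delta\Big).$$
The sum over $a$ is $O\big(\Delta+\Theta L(B/k+\mu^2)+k\delta\big)\le k^{1-\alpha+o(1)}$. Apply (13). ∎

We return to $n$ views.

**Lemma 8.** *Suppose that the entries are independent given $\pi$, with law $\nu_1$ on true pairs and $\nu_0$ elsewhere. Put $\rho=\int\sqrt{d\nu_0\,d\nu_1}$. If $n^2k\rho^n\to0$, maximum likelihood recovers $T$ whp.*

*Proof.* Consider a wrong partition into $k$ blocks of size $n$. Suppose that it has $d_{ij}$ wrong matches between views $i$ and $j$, and let $d=\min_i\sum_{j\ne i}d_{ij}\ge1$. It changes the laws of $2\sum_{i<j}d_{ij}\ge nd$ entries. By Markov's inequality for the square root of the likelihood ratio, it is at least as likely as the truth with probability at most $\rho^{nd}$.

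Such a partition is specified by a reference view, $d$ misplaced observations, and a permutation of them. There are at most $n(nk)^d$ choices. The failure probability is at most $\sum_{d\ge1}n(nk\rho^n)^d\to0$. ∎

**Proof of Theorem 3.** *(a)* The summaries are independent given $\pi$, and the law of each depends only on $\pi_{ij}$. By Lemma 7, their total information about $\pi$ is $I\le Nk^{1-\alpha+o(1)}$.

Fix a view $i$. The bijections $\pi_{ij}$, $j\ne i$, are independent and uniform. If $y$ counts the agreements of a fixed partial matching with a uniform bijection, then $\mathbb E\binom yj\le1/j!$, and so $\mathbb Ee^y\le e^{e-1}$.

Apply the Donsker–Varadhan inequality to the joint law of the estimate and $\pi$, against the product of their marginals. It bounds the expected number of correct output pairs meeting $V_i$ by $I+(e-1)(n-1)$. Averaging over $i$,
$$\mathbb E\,\mathrm{recall}\le\frac I{k(n-1)}+\frac2k\le nk^{-\alpha+o(1)}+\frac2k\to0.$$
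The claim follows because $\mathrm F_1\le2\,\mathrm{recall}$.

*(b)* Report the positions of the entries above $x\tau$. By Chernoff's inequality, whp every pair has $O(k^{1+\beta})$ of them, so the lists fit in $k^{1+\beta+o(1)}$ bits. A planted entry is reported with probability $k^{-\alpha+o(1)}$. A null entry is reported with probability at most $k^{-(1-\beta)}$, which is polynomially smaller. Hence $\rho\le1-k^{-\alpha+o(1)}$, and Lemma 8 applies.

*(c)* For the full scores, $\rho=e^{-\mu^2/8}=k^{-r/4}$. Lemma 8 proves the first assertion.

For the second, enumerate the $k^n$ tuples with one observation per view. Accept a tuple if, for every partition of the views into at least two blocks, its mean score between different blocks exceeds $\mu/2$. A partition into $j\ge2$ blocks separates at least $j(n-1)/2$ pairs of views.

By the Gaussian tail bound, a true tuple is rejected with probability $O(k^{-r(n-1)/4})=o(1/k)$. A tuple mixing $j\ge2$ objects passes the test for its own partition into objects with probability at most $k^{-rj(n-1)/8}=o(k^{-j})$. There are $O(k^j)$ such tuples. Whp the accepted tuples are therefore exactly the $k$ objects. ∎
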